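\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\kb}{\overline{\kappa}}
\newcommand{\rb}{\overline{r}}
\DeclareMathOperator{\sing}{sing}

\begin{document}

\title{A short convergence proof for the Hastings-Metropolis algorithm on absorbed Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rare-event simulation in neutron transport calls for a Hastings-Metropolis algorithm whose states are whole trajectories of an absorbed Markov chain. Bachoc, Bachouch and Len\^otre obtained the convergence of such an algorithm in total variation from the general theory of irreducible chains. A direct proof of their theorem is given here, for every initial distribution. The limiting distance to the target, as a function of the starting path, is shown to vanish by examining one step of the algorithm from the empty path. Only basic integration theory is used. The same argument also yields an explicit error bound.
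\end{abstract}

\section{Introduction} \label{section:intro}

In a shielding study, a neutron is described by its successive collision points, which form a Markov chain absorbed at a random time. The probability that it crosses the shield is very small, and can be estimated by the interacting-particle method of \cite{guyader}. This method moves its particles by Hastings-Metropolis steps \cite{metro,hast}. Here a particle is an entire trajectory, so these steps take place in a union of spaces of different dimensions.

Bachoc, Bachouch and Len\^otre \cite{bbl} set up the algorithm on such a space. Their main theorem \cite[Theorem 3.11]{bbl} says that it converges in total variation to the law of the trajectory. Their proof consists in checking that the algorithm is irreducible and rejects with positive probability. The convergence itself is then taken from Tierney \cite{tier}, and so from the theory of general irreducible chains \cite{num}. A topological property of the path space is also admitted \cite[Claim 3.1]{bbl}.

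Several authors have looked for a lighter route to convergence theorems of this kind. Roberts and Rosenthal \cite{rr} use small sets and a coupling. Asmussen and Glynn \cite{ag} derive Harris recurrence from the ergodic theorem. Kulik and Scheutzow \cite{ks} combine a maximal coupling with martingale convergence and Birkhoff's theorem. Tsvetkov, Hristov and Angelova-Slavova \cite{tha} treat initial laws with a density through the powers of a self-adjoint operator on $L^2$. The closest work, and the most elementary proof we know, is that of Forr\'e \cite{forre}. It first establishes a uniform overlap bound for laws dominated by a multiple of the target. It then turns this bound into a contraction by renormalizing the positive and negative parts of a difference of laws. Finally, it reaches arbitrary initial laws by Lebesgue decomposition and truncation.

The proof below needs none of these constructions. Let $D(u)$ be the limit of the distance to the target when the algorithm starts from the path $u$. The function $D$ is subharmonic, hence harmonic almost everywhere, hence harmonic at the empty path, which has positive mass. This is a case of equality in the triangle inequality, and it forces $D$ to vanish. Two ingredients are borrowed. The use of a limiting total variation distance as a subharmonic function comes from the zero-two laws of Ornstein and Sucheston \cite{os} and Derriennic \cite{der}. The passage from almost every starting point to every starting point is the one that Tierney applies to harmonic functions \cite[Corollary 2]{tier}. Our contribution is the short argument between the two. No result of the works cited above is used in the proofs.

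Section \ref{section:setting} describes the path space and the algorithm. Section \ref{section:convergence} contains the whole proof of convergence. Section \ref{section:byproducts}, which is not needed for the theorem, draws from the same argument an error bound and a short proof of Forr\'e's criterion on countably generated spaces.

\section{The Hastings-Metropolis Algorithm on Paths} \label{section:setting}

\subsection{Definition and Density of the Absorbed Chain}

Let $S \subset \mathbb{R}^d$ be a sphere containing $0$, let $S_0 = S \setminus \{0\}$, and let $\lambda$ be the Lebesgue measure on $S_0$. A Point Absorbed Markov Chain $(M_n)_{n \geq 0}$ starts from $a \in S_0$. From $x \in S_0$, it either moves within $S_0$ according to $p(x,y)\lambda(dy)$, or jumps to the absorbing point $0$ with the remaining probability $P_x(0)$. Absorption occurs almost surely. In \cite{bbl}, $p$ and $P_x(0)$ are bounded above and bounded away from zero. We only need
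\[
p(x,y) > 0 \quad \text{and} \quad P_x(0) > 0 \qquad \text{for all } x,y \in S_0 .
\]
As usual, all transition densities are finite and jointly measurable.

We record a trajectory by its positions after time $0$ and before absorption. The path space is thus the disjoint union
\[
E = \bigsqcup_{k \geq 0} A_k, \qquad A_k = S_0^k ,
\]
where $A_0$ consists of the \emph{empty path}, denoted by $o$. A subset of $E$ is measurable when its trace on each $A_k$ is Borel. This $\sigma$-algebra is countably generated. Let $\Pi$ be the $\sigma$-finite measure equal to $\delta_o$ on $A_0$ and to $\lambda^{\otimes k}$ on $A_k$ for $k \geq 1$. With the convention $u_0 = a$, set
\[
f(u) = P_{u_k}(0) \prod_{i=1}^{k} p(u_{i-1},u_i), \qquad u \in A_k .
\]
By the Markov property, the trajectory falls in a measurable set $B \subset A_k$ with probability $\int_B f \, d\Pi$. Summing over $k$ shows that its law $\gamma$ has density $f$ with respect to $\Pi$. Note that $f > 0$ everywhere, and that $\gamma(\{o\}) = P_a(0) > 0$.

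\subsection{The Instrumental Kernel}

The proposal is built from the following data.
\begin{enumerate}
\item[(H1)] A probability distribution $(\Theta_k)_{k \geq 0}$ with $\Theta_k > 0$ for all $k$.
\item[(H2)] A probability transition density $h$ on $S_0$ with respect to $\lambda$, which is strongly $\lambda$-irreducible: $\int_B h(x,y)\lambda(dy) > 0$ whenever $x \in S_0$ and $\lambda(B) > 0$. Equivalently, for every $x$, we have $h(x,\cdot) > 0$ almost everywhere. Moreover, $h(x,y) = h(y,x)$ for all $x,y \in S_0$.
\end{enumerate}
As in \cite[Section 3.5]{bbl}, one draws a length $k$, cuts the current path or extends it with copies of a fixed point $b \in S_0$, and moves each point with $h$. The resulting probability transition density with respect to $\Pi$ is
\begin{equation} \label{eq:kappa}
\kappa(u,v) = \Theta_k \prod_{i=1}^{k} h(u_i,v_i), \qquad u \in A_l, \ v \in A_k,
\end{equation}
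where $u_i = b$ for $i > l$.

\subsection{Reminder of the Hastings-Metropolis Kernel}

A proposal $v$ made from $u$ is accepted with probability
\[
r(u,v) = \min \left\{ 1, \frac{f(v)\kappa(v,u)}{f(u)\kappa(u,v)} \right\},
\]
taken to be $1$ when the denominator vanishes. With $\kb = \kappa r$, the kernel of the algorithm is
\begin{equation} \label{eq:Gamma}
\Gamma(u,dv) = \kb(u,v) \Pi(dv) + \rb(u) \delta_u(dv), \qquad \rb(u) = 1 - \int \kb(u,v) \Pi(dv).
\end{equation}
In \cite{bbl}, the proposal $v = u$ is counted as a rejection, which gives the same kernel $\Gamma$.

We write $\Gamma g(u) = \int g(v) \Gamma(u,dv)$. The total variation distance between two probability measures is $\|\mu - \nu\| = \sup_B \, (\mu(B) - \nu(B))$. For measurable $\varphi$ with values in $[0,1]$, we have
\begin{equation} \label{eq:tv}
\int \varphi \, d(\mu - \nu) = \int_0^1 (\mu - \nu)\{\varphi > t\} \, dt \leq \|\mu - \nu\| .
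\end{equation}
The supremum over $B$ can be restricted to a fixed countable generating algebra, since its members approximate every measurable set for the measure $\mu + \nu$. In particular, $\|\Gamma^n(u,\cdot) - \gamma\|$ is a measurable function of $u$.

\section{Convergence of the Algorithm} \label{section:convergence}

\subsection{Three Properties of the Kernel}

We first collect what the proof needs to know about $\Gamma$.

\begin{prpstn} \label{prop:kernel}
Under {\rm (H1)} and {\rm (H2)}:
\begin{enumerate}
\item[\rm (a)] $\gamma$ is invariant for $\Gamma$;
\item[\rm (b)] $\gamma$ is absolutely continuous with respect to $\Gamma(o,\cdot)$;
\item[\rm (c)] $\rb(u) < 1$ for every $u \in E$.
\end{enumerate}
\end{prpstn}

\begin{proof}
All three follow from the identity
\begin{equation} \label{eq:balance}
f(u) \kb(u,v) = \min \{ f(u)\kappa(u,v), \, f(v)\kappa(v,u) \} = f(v) \kb(v,u).
\end{equation}

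(a) Integrating \eqref{eq:balance} in $u$ gives $f(v)(1 - \rb(v))$. Hence $\gamma\Gamma$ has density $f(1-\rb) + f\rb = f$.

(b) For $v \in A_k$, we have $\kappa(v,o) = \Theta_0 > 0$, while $\kappa(o,v) = \Theta_k \prod_{i=1}^k h(b,v_i)$ is positive for $\Pi$-almost every $v$. Hence $\kb(o,\cdot) > 0$ $\Pi$-almost everywhere.

(c) Let $u \in A_l$. For $v \in A_l$, the symmetry of $h$ gives $\kappa(v,u) = \kappa(u,v)$, so $\kb(u,v) > 0$ whenever $\kappa(u,v) > 0$. Since $\int_{A_l} \kappa(u,v)\Pi(dv) = \Theta_l > 0$, the integral of $\kb(u,\cdot)$ is positive.
\end{proof}

\subsection{Convergence in Total Variation}

The following statement is \cite[Theorem 3.11]{bbl}, with the initial distribution allowed to be arbitrary.

\begin{thrm} \label{thm:main}
Let $\gamma$ be the law of a Point Absorbed Markov Chain started from $a$. Let $\Gamma$ be the Hastings-Metropolis kernel \eqref{eq:Gamma}, with an instrumental kernel \eqref{eq:kappa} satisfying {\rm (H1)} and {\rm (H2)}. Then, for every probability measure $\mu$ on $E$, and in particular for every starting path,
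\[
\lim_{n \to \infty} \|\mu\Gamma^n - \gamma\| = 0 .
\]
\end{thrm}

\begin{proof}
Let $D_n(u) = \|\Gamma^n(u,\cdot) - \gamma\| \in [0,1]$. By (a),
\[
\Gamma^{n+1}(u,B) - \gamma(B)
= \int \Gamma(v,B) \, \big[ \Gamma^n(u,dv) - \gamma(dv) \big]
= \int \big[ \Gamma^n(v,B) - \gamma(B) \big] \, \Gamma(u,dv).
\]
The first integral and \eqref{eq:tv} give $D_{n+1} \leq D_n$, and the second gives $D_{n+1} \leq \Gamma D_n$. Thus $D_n$ decreases to a function $D$ with $D \leq \Gamma D$. By (a), these two functions have the same integral under $\gamma$, so they agree $\gamma$-almost everywhere. Since $\gamma(\{o\}) > 0$,
\[
\Gamma D(o) = D(o).
\]

Choose sets $B_n$ such that $\Gamma^{n+1}(o,B_n) - \gamma(B_n) \to D(o)$, and define
\begin{equation} \label{eq:gn}
g_n(v) = D_n(v) - \big[ \Gamma^n(v,B_n) - \gamma(B_n) \big] .
\end{equation}
Then $0 \leq g_n \leq 2$, and
\[
\int g_n(v) \, \Gamma(o,dv) = \Gamma D_n(o) - \big[ \Gamma^{n+1}(o,B_n) - \gamma(B_n) \big] \longrightarrow \Gamma D(o) - D(o) = 0 .
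\]
Hence a subsequence of $(g_n)$ tends to $0$ almost everywhere for $\Gamma(o,\cdot)$, and so for $\gamma$ by (b). By (a), the bracket in \eqref{eq:gn} has integral zero under $\gamma$. Dominated convergence along the subsequence now gives
\[
\int D \, d\gamma \leq \int D_n \, d\gamma = \int g_n \, d\gamma \longrightarrow 0 .
\]

As $f > 0$, it follows that $D = 0$ $\Pi$-almost everywhere. By \eqref{eq:Gamma}, for every $u \in E$,
\[
D(u) \leq \Gamma D(u) = \rb(u) D(u),
\]
so $D(u) = 0$ by (c). Finally, $\|\mu\Gamma^n - \gamma\| \leq \int D_n \, d\mu \to 0$ by dominated convergence.
\end{proof}

\begin{rmrk}
In \cite{bbl}, paths are completed with zeros and viewed in the space $c_0(S)$ of sequences that are eventually zero, equipped with the supremum norm. Each $A_k$ is then a Borel set carrying its usual topology, so the measurable subsets of $E$ are the same as ours. Taken literally, $c_0(S)$ also contains sequences in which a zero precedes a nonzero term. The target density vanishes there, so the first proposal from such a sequence is accepted, and it lies in $E$. Theorem \ref{thm:main}, applied to the law after one step, therefore covers these starting points too.
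\end{rmrk}

\begin{rmrk}
The symmetry of $h$ is used only for (c). Without it, the proof still gives convergence from $\Pi$-almost every path.
\end{rmrk}

\section{Two By-Products of the Proof} \label{section:byproducts}

\subsection{An Explicit Error Bound}

Keeping $n$ finite in the argument gives a bound in terms of the function
\[
s(v) = \kb(v,o) = \min \left\{ \Theta_0, \, \frac{P_a(0) \kappa(o,v)}{f(v)} \right\},
\]
which is positive $\gamma$-almost everywhere. The bound has the form familiar from weak Poincar\'e inequalities \cite{rw}: a geometric term plus a remainder.

\begin{prpstn} \label{prop:rate}
Under the hypotheses of Theorem \ref{thm:main}, for all $n \geq 0$ and $0 < t < 1$,
\[
P_a(0) \, \|\Gamma^n(o,\cdot) - \gamma\| \leq \int \|\Gamma^n(u,\cdot) - \gamma\| \, \gamma(du) \leq (1-t)^n + 2\gamma\{s < t\} .
\]
\end{prpstn}

\begin{proof}
The first inequality holds because $\gamma(\{o\}) = P_a(0)$. Let $\beta_n = \int D_n \, d\gamma$ and $\varepsilon = \gamma\{s < t\}$. By \eqref{eq:balance}, $\gamma(\{o\}) \Gamma(o,dv) \geq s(v)\gamma(dv)$. For $g_n$ defined by \eqref{eq:gn} with an arbitrary set $B_n$, we thus have
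\[
t(\beta_n - 2\varepsilon) \leq \int s g_n \, d\gamma \leq \gamma(\{o\}) \, \Gamma g_n(o).
\]
Taking the infimum over $B_n$, and then using $\Gamma D_n \geq D_{n+1}$, we obtain
\[
t(\beta_n - 2\varepsilon) \leq \gamma(\{o\}) \big[ \Gamma D_n(o) - D_{n+1}(o) \big] \leq \int (\Gamma D_n - D_{n+1}) \, d\gamma = \beta_n - \beta_{n+1} .
\]
Hence $\beta_{n+1} - 2\varepsilon \leq (1-t)(\beta_n - 2\varepsilon)$. The result follows by induction, since $\beta_0 \leq 1$.
\end{proof}

\subsection{Kernels Without an Atom}

The empty path served only as a point at which $D$ is harmonic and from which the chain reaches the whole target. With little change, the proof therefore gives the criterion of Forr\'e \cite[Theorem A]{forre} on countably generated spaces. For probability measures $\mu$ and $\nu$, write $\sing(\mu \mid \nu) = \sup\{\mu(N) : \nu(N) = 0\}$.

\begin{prpstn} \label{prop:general}
Let $\Gamma$ be any Markov kernel on a countably generated measurable space, with an invariant probability measure $\gamma$. Assume that, as $m \to \infty$,
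\[
\sing(\gamma \mid \Gamma^m(u,\cdot)) \to 0 \ \text{ for $\gamma$-almost every } u,
\qquad
\sing(\Gamma^m(u,\cdot) \mid \gamma) \to 0 \ \text{ for every } u .
\]
Then $\|\mu\Gamma^n - \gamma\| \to 0$ for every probability measure $\mu$.
\end{prpstn}

\begin{proof}
Define $D_n$ and $D$ as before. For each $m$, we have $D \leq \Gamma^m D$, with equality $\gamma$-almost everywhere. Fix a point $w$ at which all these equalities and the first assumption hold.

For a given $m$, choose $B_n$ with $\Gamma^{n+m}(w,B_n) - \gamma(B_n) \to D(w)$, and define $g_n$ by \eqref{eq:gn}. Then $\Gamma^m g_n(w) \to \Gamma^m D(w) - D(w) = 0$. A subsequence of $(g_n)$ thus tends to $0$ outside a set $N$ with $\Gamma^m(w,N) = 0$, and
\[
\int D \, d\gamma = \lim_{n \to \infty} \int g_n \, d\gamma \leq 2\gamma(N) \leq 2 \sing(\gamma \mid \Gamma^m(w,\cdot)).
\]
Letting $m \to \infty$ shows that $D = 0$ $\gamma$-almost everywhere. Then $D(u) \leq \Gamma^m D(u) \leq \sing(\Gamma^m(u,\cdot) \mid \gamma) \to 0$ for every $u$, and we conclude by dominated convergence.
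\end{proof}

\section*{Conclusion}

The convergence theorem of \cite{bbl} follows directly from three facts: the target is invariant, one step from the empty path can reach every set of positive target probability, and no path rejects its proposals with probability one. The proof uses no recurrence theory, coupling or minorization, and no approximation of the initial law. It also dispenses with the topological claim and the uniform bounds assumed in \cite{bbl}.

Proposition \ref{prop:rate} relates the speed of convergence to the ratio $\kappa(o,v)/f(v)$. It could serve as a starting point for choosing $(\Theta_k)$ and $h$, a question we have not studied.

\end{document}
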